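# Cyclic Staffing with Step Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

The known algorithms for the $(k,m)$-cyclic staffing problem take time polynomial in the number $m$ of periods. We show that if the demands and the nonnegative costs are step functions, then the problem can be solved in time polynomial in the number of steps, in $\log m$, and in the number of digits of the data. An optimal schedule may need exponentially many starting times, so the algorithm returns the optimal cost and any requested component of one optimal schedule.

Given a bound on the workforce in binary, the method also handles arbitrary convex staffing penalties that change only at the steps. It extends to families of properly compatible shifts listed in blocks, and to a single shift length in continuous time with rational data. Under the same kind of encoding, staffing with two shift lengths is NP-hard even for constant demand, and covering with a general row circular matrix is PSPACE-hard even for unit costs.

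## 1. Introduction

The *$(k,m)$-cyclic staffing problem* asks for a cheapest way to cover the demands of $m$ cyclically ordered periods by shifts of $k$ consecutive periods. Veinott and Wagner [17] reduced the acyclic version to a network flow problem. Bartholdi, Orlin, and Ratliff [3] solved the cyclic version by a search over the size of the workforce. Their method applies to any *row circular* matrix, that is, any 0-1 matrix in which the 1's of each row are cyclically consecutive. Strongly polynomial algorithms for unit costs were given by Karp and Orlin [11] and by Hochbaum and Levin [9].

All of these algorithms examine every period. But $m$ measures only the precision of the clock. A demand that changes ten times a day has a short description whether the changes are timed to the hour or to the second. We therefore ask whether the problem can be solved in time polynomial in the number of changes and in $\log m$. This is also what is needed for an exact polynomial algorithm in continuous time. We have not found the question in the literature.

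It does not suffice to select a few candidate starting times.

**Example 1.1.** Let $k<m$ be relatively prime, let $1\le N<m$, and write $Nk=qm+t$ with $0<t<m$. Let the demand be $q+1$ in periods $1,\dots,t$ and $q$ elsewhere, and let every shift cost 1. The total demand is $Nk$, and $N$ shifts laid end to end meet it exactly. Hence the optimal schedules are those with $Ax=d$, where $A$ is the constraint matrix and $d$ the demand.

The matrix $A$ is nonsingular, because $Ax=0$ implies $x_{j+k}=x_j$ for all $j$, and so $x=0$. Thus the demand has two steps, while the unique optimal schedule has $N$ different starting times. For $(k,m)=(5,7)$ and $N=3$, the demand is $(3,2,2,2,2,2,2)$ and the shifts begin in periods 1, 6, and 4.

In Section 2 we answer the question affirmatively, for a class of row circular programs with convex penalties that we call unbranched. After the change of variables of [3], a few variables are fixed. A sorting argument then separates the others into one-dimensional chains. The chains are exponentially long, but they have short grammars, and their optimal costs can be computed from the grammars.

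In Section 3 we show that the class includes the properly compatible circular columns of [3], when these are listed in blocks. We also show that the problem is hard if only the columns, or only the rows, are assumed circular. Applications are given in Section 4.

The encoding is in the spirit of high multiplicity scheduling [10]. The nearest result we know is the algorithm of Aamand, Abrahamsen, Ahle, and Rasmussen [1] for packing dominoes in a polygon given by its corners, which solves an exponentially large matching problem by different means. Polynomial algorithms for the orbits of integer interval exchanges are known [2, 5, 6], and Lemma 2.3 is a version of these. What is added here is the reduction of staffing to such orbits and the convex optimization along them.

## 2. The Integer Program and Its Solution

We consider the program

$$
\begin{aligned}
&\text{Minimize} && ax+\sum_{i=1}^m g_i(A_ix)\\
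&\text{Subject to} && x_1+\dots+x_n\le V,\qquad x\ge 0\text{ and integer.}
\end{aligned}\tag{2.1}
$$

Here $A_1,\dots,A_m$ are nonzero circular rows, $a$ is integral, and $V$ is a positive integer. Each *penalty* $g_i$ is an integer-valued convex function on $\{0,\dots,V\}$, supplied by a subroutine. We extend it to all integers by continuing its first and last slopes. A positive integer $K$ is given that bounds every $|a_j|$, $|g_i(0)|$, and $|g_i(y+1)-g_i(y)|$.

As in [3], put $u_0=0$ and $u_j=x_1+\dots+x_j$. A *schedule* is then a nondecreasing integral vector $u$ whose *workforce* $v=u_n$ is at most $V$. We call the indices $0,\dots,n$ *nodes*.

Each row has a *tail* $p$ and a *head* $q$ in $\{0,\dots,n-1\}$. Its 1's lie in columns $p+1,\dots,q$, read cyclically, and in all columns if $p=q$. Thus

$$A_ix=u_q-u_p+wv,$$

where $w=0$ if $p<q$ and $w=1$ otherwise.

A *run* is a sequence of rows with tails and heads

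$$(p+s\delta,\ q+s\varepsilon),\qquad s=0,\dots,N-1,$$

where $\delta,\varepsilon\in\{0,1\}$, and all the rows have the same $w$ and the same penalty. It is specified by $p,q,\delta,\varepsilon,N$ and that penalty. We assume that (2.1) is in *run form*: the rows are listed as at most $r$ runs, and $a_j$ is listed as a step function of $j$ with at most $r$ steps.

From now on, *polynomial* means polynomial in $r$ and $\log(mnVK)$, with a subroutine call counted as one step.

Rigid constraints $d\le A_ix\le d'$, with integral bounds that are constant on each run, can be put in this form. The objective has absolute value at most $B=KV+mK(V+1)$. So it suffices to add to $g_i(y)$ the distance from $y$ to $[d,d']$, multiplied by $2B+1$. The constraints are feasible if and only if the new optimum is at most $B$.

### The Marks

We *mark* the following nodes:

- the nodes $0$ and $n$;
- the tails and heads of the first and last rows of each run;
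- each node $j$ with $a_j\ne a_{j+1}$.

The set $J$ of marks has $O(r)$ elements. The program is *unbranched* if no unmarked node is the tail of two rows or the head of two rows. The $(k,m)$-cyclic staffing problem is unbranched, since its tails and heads are $(t-k,t)$ modulo $m$.

The restriction $b$ of a schedule to $J$ is its *profile*. Let $F(b)$ be the least cost of a schedule with profile $b$, and let $F(b)=\infty$ if there is none. The linear cost

$$ax=\sum_{j=1}^{n-1}(a_j-a_{j+1})u_j+a_nu_n$$

depends only on the profile, and we write it as $\bar ab$.

Let $j^-\le j\le j^+$ be the marks nearest to node $j$ on either side, so that $j^-=j^+=j$ when $j$ is marked. The *box* of $j$ is the interval $[b_{j^-},b_{j^+}]$.

**Lemma 2.1.** *For a profile $b$, the value $F(b)$ is the least cost of an integral vector $u$ with every $u_j$ in its box. The constraints $u_{j-1}\le u_j$ may be omitted.*

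**Proof.** Every schedule with profile $b$ respects the boxes. Conversely, suppose $u$ respects the boxes. Sort its values between each two consecutive marks. The result is a schedule with profile $b$.

The first and last tails of a run are marked. Hence the sequence of values at the tails of the run has been replaced by its nondecreasing rearrangement. The same holds for the heads. For convex $g$, $\alpha\le\alpha'$, and $\beta\le\beta'$, we have

$$g(\beta-\alpha)+g(\beta'-\alpha')\le g(\beta'-\alpha)+g(\beta-\alpha').\tag{2.2}$$

So among all pairings of the tail values with the head values, the sorted pairing is cheapest. The cost of no run has increased. ∎

This exchange of difference constraints for bounds resembles the equivalence of gradient constraints and obstacles in elastoplastic torsion [4].

### The Chains

For the rest of this section the program is unbranched. Say that row $i'$ *follows* row $i$ if the head of $i$ is unmarked and is the tail of $i'$. This relation divides the rows into paths and cycles, which we call *chains*. Different chains share no unmarked node. By Lemma 2.1, they may be optimized separately once $b$ is fixed.

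A *letter* $c$ consists of a convex function $f_c$ and a box $[\ell_c,h_c]$. For a word $W=c_1\cdots c_N$, write $f_t,\ell_t,h_t$ for the data of $c_t$, and define

$$\operatorname{val}(W)=\min\Big\{\sum_{t=1}^N f_t(\xi_t-\xi_{t-1}):\ \xi_t\in[\ell_t,h_t]\text{ integer},\ \xi_0=\xi_N\Big\}.\tag{2.3}$$

This value is unchanged by a cyclic rotation of $W$.

Attach to row $i$ the letter consisting of the function $y\mapsto g_i(y+wv)$ and the box of its head. If the row follows no row, put a *blank* letter in front, consisting of the zero function and the box of its tail. Letters are stored by naming a run and two marks, so the attached words do not depend on the numbers in $b$.

Number the rows $1,\dots,m$, run by run. Let $\sigma$ send each row to its follower. Complete $\sigma$ to a permutation by sending the rows that have no follower, in increasing order, to the rows that follow no row. The *word of a cycle* of $\sigma$ is the concatenation of the words attached to its rows.

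**Lemma 2.2.** *For a profile $b$, the value $F(b)$ is $\bar ab$ plus the sum of $\operatorname{val}(W)$ over the words of the cycles of $\sigma$. Moreover, one can partition $\{1,\dots,m\}$ in polynomial time into $O(r^2)$ intervals, on each of which $\sigma$ is a translation and the attached word is constant.*

**Proof.** A cycle of $\sigma$ is either a closed chain or a succession of open chains, each preceded by a blank. In (2.3), a blank supplies the variable for the first tail of its chain and puts no cost between that chain and the preceding one. The first assertion now follows from Lemma 2.1.

Cut each run into $O(r)$ segments on which the pair $(j^-,j^+)$ is constant for the tail and for the head. Consider the nodes strictly between two consecutive marks. Either none of them is a tail, or they are the tails of consecutive rows of one run. The same holds for heads.

Hence on each segment the follower map is either undefined or a translation, and either all rows of the segment receive a blank or none does. The completion matches two unions of $O(r^2)$ intervals in order, which requires $O(r^2)$ further cuts. ∎

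A *grammar* is a list of rules, each defining a word as a single letter or as the concatenation of two earlier words. The next lemma uses Rauzy induction [15] with the acceleration of Zorich [18]. The product of lengths is used as a potential, as by Erickson and Nayyeri [6]. We include a proof of the form we need.

**Lemma 2.3.** *In polynomial time one can find a grammar, words $W_1,\dots,W_\kappa$ defined by it, and integers $\mu_1,\dots,\mu_\kappa$, such that the words of the cycles of $\sigma$ are, up to rotation, $\mu_i$ copies of $W_i$ for each $i$.*

**Proof.** We maintain a permutation of an initial segment of the integers. It translates intervals $I_\alpha$, which have lengths $\lambda_\alpha$ and words $X_\alpha$. Initially there are $\rho=O(r^2)$ intervals. Let $I_\alpha$ be the last interval, and let $I_\beta$ be the interval whose image is last.

If $\alpha=\beta$, the permutation fixes $I_\alpha$ pointwise. Output $X_\alpha$ with multiplicity $\lambda_\alpha$ and delete $I_\alpha$.

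Otherwise, splice the last $\min(\lambda_\alpha,\lambda_\beta)$ points out of their cycles, appending the word of each to the word of its predecessor. These points lie in $I_\alpha$ and their predecessors lie in $I_\beta$. So no cycle is lost, and the words of the cycles are preserved. There are two cases.

1. If $\lambda_\alpha\ge\lambda_\beta$, then $\lambda_\alpha$ decreases by $\lambda_\beta$, and $X_\beta$ becomes $X_\beta X_\alpha$. In the order of the images, $\beta$ moves to the place just after $\alpha$. If $I_\alpha$ is now empty, it is deleted.
2. If $\lambda_\beta>\lambda_\alpha$, then the last $\lambda_\alpha$ points of $I_\beta$ become the new $I_\alpha$, with word $X_\beta X_\alpha$. Thus $\lambda_\beta$ decreases by $\lambda_\alpha$. In the order of the intervals, $\alpha$ moves to the place just after $\beta$.

When the two lengths differ, call the longer interval the *winner* and the other the *loser*. A *phase* is a maximal sequence of such steps with the same winner. During a phase the losers recur in a fixed cyclic order, and their lengths do not change. One division therefore gives the number of complete rounds, after which fewer than $\rho$ steps remain. The required power of the winner's word is built by repeated squaring. Hence a phase takes polynomial time and adds $O(\rho+\log m)$ rules.

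There are at most $\rho$ deletions. Consider $T$ consecutive phases with no deletion between them. Let the winner of phase $i$ have length $P_i$ at its start and $Q_i$ at its end. For $i\ge2$, the first loser of phase $i$ is the winner of phase $i-1$, so

$$P_i\ge Q_{i-1}+Q_i\ge2\sqrt{Q_{i-1}Q_i}.$$

The product of all the lengths lies between $1$ and $m^\rho$, and phase $i$ divides it by $P_i/Q_i$. Therefore

$$m^\rho\ge\prod_{i=2}^T\frac{P_i}{Q_i}\ge2^{T-1}\sqrt{Q_1/Q_T}\ge2^{T-1}/\sqrt m .$$

So $T\le 1+(\rho+1)\log_2m$, and the total number of phases is polynomial. ∎

### Evaluating a Word

Problem (2.3) has exponentially many variables, each with exponentially many values. Its dual separates into 0-1 problems, one for each price level. This is the threshold decomposition used by Hochbaum [8], together with the monotonicity argument of Topkis [16].

For a letter $c$ and an integer $\theta$, put

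$$f_c^*(\theta)=\max\{\theta y-f_c(y):\ |y|\le V,\ y\text{ integer}\},\qquad \gamma_c(\theta)=f_c^*(\theta)-f_c^*(\theta-1).$$

The value $f_c^*(\theta)$ is found by binary search, and $\gamma_c$ is nondecreasing. For $e,e'\in\{0,1\}$, put

$$M_c^\theta(e,e')=(\ell_c-\gamma_c(\theta))\,e-h_c\,e'+(h_c-\ell_c)\,ee'.$$

A *labeling* of $W=c_1\cdots c_N$ is a 0-1 vector $s=(s_1,\dots,s_{N+1})$. It is *closed* if $s_{N+1}=s_1$. Its score at level $\theta$ is

$$S_\theta(s)=\sum_{t=1}^N M_{c_t}^\theta(s_t,s_{t+1}).$$

Let $\Phi(\theta)$ be the greatest score of a closed labeling.

Since $h_c\ge\ell_c$, the score is supermodular. Since each $\gamma_c$ is nondecreasing, for $\theta\le\theta'$ we get

$$S_\theta(s\vee s')-S_\theta(s)\ \ge\ S_\theta(s')-S_\theta(s\wedge s')\ \ge\ S_{\theta'}(s')-S_{\theta'}(s\wedge s').\tag{2.4}$$

Consequently, if $s$ is optimal at $\theta$ and $s'$ is optimal at $\theta'\ge\theta$, then $s\vee s'$ is optimal at $\theta$. This holds among closed labelings, and also among labelings with prescribed first and last entries.

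**Lemma 2.4.** $\displaystyle\operatorname{val}(W)=-\sum_{t=1}^Nf_t^*(-K)+\sum_{\theta=-K+1}^{K}\Phi(\theta)$.

**Proof.** Indices are cyclic. For an integral vector $\pi\in[-K,K]^N$, define

$$D(\pi)=\sum_t\Big(-f_t^*(\pi_t)+\min_{\eta\in[\ell_t,h_t]}(\pi_t-\pi_{t+1})\eta\Big).$$

Let $\xi$ be optimal in (2.3), and put $y_t=\xi_t-\xi_{t-1}$. Since $\sum\pi_ty_t=\sum(\pi_t-\pi_{t+1})\xi_t$ and $|y_t|\le V$, we have $D(\pi)\le\operatorname{val}(W)$.

Put $L_t=f_t(y_t)-f_t(y_t-1)$ and $R_t=f_t(y_t+1)-f_t(y_t)$. Draw an arrow $t\to t+1$ if $\xi_t>\ell_t$, and an arrow $t+1\to t$ if $\xi_t<h_t$. Then $D(\pi)=\operatorname{val}(W)$ provided that $L_t\le\pi_t\le R_t$ for all $t$ and $\pi$ does not decrease along any arrow.

Let $\pi_t$ be the largest $L_i$ over all $i$ from which $t$ can be reached, including $i=t$. Only the inequality $\pi_t\le R_t$ needs proof. We have $L_t\le R_t$ by convexity. If $i\ne t$, a shortest path from $i$ to $t$ goes one way around the cycle. If it goes forward, lower $\xi_i,\dots,\xi_{t-1}$ by 1. If it goes backward, raise $\xi_t,\dots,\xi_{i-1}$ by 1. Either change is feasible, lowers $y_i$ by 1, raises $y_t$ by 1, and leaves the other differences alone. Optimality of $\xi$ gives $L_i\le R_t$. Hence $\operatorname{val}(W)=\max_\pi D(\pi)$.

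For any $\pi$, let $s^\theta$ be the closed labeling with $s_t^\theta=1$ exactly when $\pi_t\ge\theta$. Summing term by term gives

$$D(\pi)=-\sum_tf_t^*(-K)+\sum_{\theta=-K+1}^KS_\theta(s^\theta).$$

By (2.4), each level has a componentwise greatest optimal closed labeling, and these labelings are nonincreasing in $\theta$. They are therefore the labelings $s^\theta$ of a single $\pi$, which maximizes all the terms at once. ∎

There are still exponentially many levels. However, the grammar allows only a few changes of the optimal labeling as the level rises.

**Lemma 2.5.** *If $W$ is defined by a grammar with polynomially many rules, then $\operatorname{val}(W)$ can be computed in polynomial time.*

**Proof.** Let there be $G$ rules. Each word has length at most $2^G$, so all numbers below have polynomially many digits.

For a word $X$ of the grammar, let $M_X^\theta(e,e')$ be the best score of a labeling of $X$ with first entry $e$ and last entry $e'$. For a rule $X=YZ$,

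$$M_X^\theta(e,e')=\max_{e''\in\{0,1\}}\big(M_Y^\theta(e,e'')+M_Z^\theta(e'',e')\big).\tag{2.5}$$

Also $\Phi(\theta)=\max_eM_W^\theta(e,e)$. In each of these at most $4G+1$ maximizations, call the largest maximizer the *decision*. For a given $\theta$, all decisions are found in one pass through the grammar. Together they determine an optimal closed labeling of $W$.

Each decision is nonincreasing in $\theta$. Indeed, suppose a decision in (2.5) is 1 at $\theta'$. Then some labeling $s'$ of $X$ with the prescribed ends is optimal at $\theta'$ and has a 1 between $Y$ and $Z$. Let $s$ be optimal at $\theta\le\theta'$, with the same ends. By (2.4), $s\vee s'$ is optimal at $\theta$, and it has a 1 in that place. The decision for $\Phi$ is treated in the same way, using closed labelings.

Thus each decision changes at most once, and binary search finds where. The levels fall into at most $4G+2$ intervals, on each of which all decisions are constant.

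On such an interval a single labeling is optimal throughout. The sum of $\Phi$ over the interval is therefore the score of that labeling with each $M_c^\theta$ replaced by its sum over the interval. These sums are available because the values $\gamma_c(\theta)$ telescope. The score is then computed in one pass through the grammar, using the known decisions in place of the maxima. One more pass gives $\sum_tf_t^*(-K)$, and Lemma 2.4 applies. ∎

### The Search

Lemmas 2.2, 2.3, and 2.5 evaluate $F$ in polynomial time. It remains to minimize it. Let $z(v)$ be the least cost of a schedule with workforce $v$. The first assertion below is the convexity lemma of [3], extended to convex penalties by a standard rounding argument.

**Lemma 2.6.** *The function $z$ is convex on $\{0,\dots,V\}$. If the profiles $b$ and $b'$ have the same workforce, then*

$$F\Big(\Big\lfloor\frac{b+b'}2\Big\rfloor\Big)+F\Big(\Big\lceil\frac{b+b'}2\Big\rceil\Big)\le F(b)+F(b').\tag{2.6}$$

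**Proof.** Interpolate the penalties linearly between integers, so that the cost $C(u)$ is convex in real $u$. Let $u$ be real and nondecreasing, with $u_0=0$ and $u_n\le V$ integral. Choose $\tau$ uniformly in $[0,1)$, and put $u_j^\tau=\lfloor u_j+\tau\rfloor$.

Then $u^\tau$ is a schedule with workforce $u_n$. Each difference $u_q^\tau-u_p^\tau$ is the floor or the ceiling of $u_q-u_p$, and has mean $u_q-u_p$. So the mean of $C(u^\tau)$ is $C(u)$.

Taking for $u$ the average of optimal schedules for $v-1$ and $v+1$ gives $2z(v)\le z(v-1)+z(v+1)$. Now take for $u$ the average of optimal schedules for $b$ and $b'$. Then $u^\tau=\lfloor u\rfloor$ for $\tau<\frac12$, and $u^\tau=\lceil u\rceil$ otherwise. This gives (2.6). ∎

Functions satisfying (2.6) are called $L^\natural$-convex. We use the following result [14, Theorem 7.7 and Section 10.3]. An $L^\natural$-convex function on $\mathbb Z^d$ that is infinite outside $[0,V]^d$ can be minimized, starting from a point where it is finite, with a number of evaluations and other steps polynomial in $d$ and $\log V$.

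**Algorithm R**

*Step 1.* Mark the nodes, form $\sigma$, and compute the grammar of Lemma 2.3.

*Step 2.* Find a minimizer $v^*$ of $z$ by binary search on the sign of $z(v+1)-z(v)$. Obtain each $z(v)$ by $L^\natural$-convex minimization of $F$ with $b_0=0$ and $b_n=v$. Start from the profile whose other entries are 0, and evaluate $F$ by Lemmas 2.2 and 2.5.

*Step 3.* When the value at node $j$ is requested, add $j$ to the marks and repeat Step 1. Minimize $(V+1)F(b)-b_j$ over the profiles with workforce $v^*$, and return $b_j$.

**Theorem 2.7.** *For an unbranched program (2.1) in run form, Algorithm R finds the optimal cost and an optimal workforce in time polynomial in $r$ and $\log(mnVK)$. There is one optimal solution $x^*$ of which any component, or any partial sum, can be computed within such a bound.*

**Proof.** The preceding lemmas justify Steps 1 and 2.

By (2.2), schedules $u$ and $u'$ with the same workforce satisfy $C(u\vee u')+C(u\wedge u')\le C(u)+C(u')$. Hence there is a componentwise greatest optimal schedule $u^*$ with workforce $v^*$.

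An extra mark affects none of the proofs above, and a linear term does not affect (2.6). Since $F$ is integer-valued and $0\le b_j\le V$, Step 3 returns the largest value of $u_j$ in an optimal schedule with workforce $v^*$. This is $u_j^*$, and $x_j^*=u_j^*-u_{j-1}^*$. ∎

**Remark 2.8.** Binary search on $j$ locates the next increase of $u^*$. So the nonzero components of $x^*$ can be listed in order, in polynomial time per component. By Example 1.1, the whole list may be exponentially long.

## 3. The Scope of the Algorithm

Write $(s,e]$ for the shift that works periods $s+1,\dots,e$ modulo $m$, where $0<e-s<m$. A family of shifts is *properly compatible* if no shift both starts before and ends after another [3]. Ordered by starting time, with ties broken by length, such a family satisfies

$$s_1\le\dots\le s_n\le s_1+m,\qquad e_1\le\dots\le e_n\le e_1+m.$$

A *block* is a stretch of this list in which the cost is constant and $(s_j,e_j)$ advances by a fixed one of the vectors $(1,1)$, $(1,0)$, and $(0,1)$.

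**Proposition 3.1.** *Suppose a properly compatible family is listed in $r$ blocks, and the penalty changes at no more than $r$ periods. Then the staffing program (2.1) can be written in polynomial time as an unbranched program with $O(r)$ runs. Thus Theorem 2.7 applies.*

**Proof.** Extend the list in both directions by $s_{j+n}=s_j+m$ and $e_{j+n}=e_j+m$. Period $t$ is worked by the shifts $j$ with $p_t<j\le q_t$, where

$$p_t=\max\{j:e_j<t\},\qquad q_t=\max\{j:s_j<t\}.$$

Both sequences are nondecreasing, both increase by $n$ when $t$ increases by $m$, and $0\le q_t-p_t\le n$.

The difference $p_{t+1}-p_t$ counts the shifts with $e_j=t$. Call $t$ special if the first or last shift of a block starts or ends at $t$. Between consecutive special times this count is constantly 0 or constantly 1, and so is $q_{t+1}-q_t$.

Cut the periods on both sides of each special time, at each change of penalty, and where $p_t$ or $q_t$ reaches or passes a multiple of $n$. Discard the periods with $p_t=q_t$, which contribute a constant. They form whole pieces or ends of pieces. Reducing $p_t$ and $q_t$ modulo $n$ now gives $O(r)$ runs.

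If the tail of row $t$ is unmarked, then the row is interior to a run with $\delta=1$, so $p_{t-1}<p_t<p_{t+1}$. By monotonicity and periodicity, no other row has that tail. The same argument applies to heads. ∎

### Two Hard Cases

A properly compatible family has a matrix that is both column circular and row circular. Unless P = NP, neither property alone suffices for Theorem 2.7. Column circularity fails as soon as half shifts are allowed alongside full shifts.

**Theorem 3.2.** *Suppose shifts of lengths $k$ and $2k$ may start in any of $m$ periods, and the cost for each length is a nonnegative step function of the starting time. With all numbers in binary, it is NP-hard to find the least cost of covering a constant demand.*

**Proof.** It is NP-complete to decide whether a positive integer $D$ is a nonnegative integral combination of given positive integers $c_1,\dots,c_N$ [12]. Put

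$$H=\sum_ic_i,\qquad k=H+N+1,\qquad m=4k-1.$$

Let $o_1=0$ and $o_{i+1}=o_i+c_i+1$. The intervals $[o_i,o_i+c_i]$ are disjoint and lie in $[0,k-2]$. Let the demand be $D$ in every period. Call the $H$ periods in the intervals $(o_i+k,\ o_i+k+c_i]$ *free*.

The *preferred* shifts of item $i$ are:

- the half shifts starting at times $o_i+k$ and $o_i+c_i$;
- the full shifts starting at times $o_i+2k+t$, for $0\le t<c_i$;
- the full shifts starting at times $o_i+t$, for $0<t<c_i$.

A preferred shift costs the number of nonfree periods it works. This is $2k$ for the second kind and $2k-H$ for the third. Every other shift costs $2k+1$. Thus the costs have $O(N)$ steps.

Every feasible schedule costs at least $D(m-H)$. Equality holds exactly when only preferred shifts are used and no nonfree period has a surplus.

Form a digraph on the times modulo $m$. It has an arc from the start to the end of each preferred shift, and an arc $t\to t-1$ for each free period $t$. With $o=o_i$ and $c=c_i$, the arcs of item $i$ form the cycle

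$$o+k\to o+2k\to o+1\to o+2k+1\to o+2\to\dots\to o+c\to o+k+c\to o+k+c-1\to\dots\to o+k.$$

The cycles of different items are disjoint. The shifts on this cycle lie end to end and have total length $4kc=cm+c$. Together they work every period $c$ times, and the free periods of item $i$ once more. So if $D=\sum y_ic_i$, then $y_i$ copies of the preferred shifts of each item $i$ give a feasible schedule of cost $D(m-H)$.

Conversely, take a feasible schedule of that cost. Put on each shift arc the number of workers on that shift, and on each arc $t\to t-1$ the surplus in period $t$. The surplus in period $t+1$ minus that in period $t$ equals the number of starts at time $t$ minus the number of ends. So these numbers form a circulation, which has a constant integral value $y_i\ge0$ on the $i$th cycle. Counting the workers in a nonfree period gives $D=\sum y_ic_i$. ∎

Next we consider general row circular covering problems, which are polynomially solvable when written out in full [3].

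**Theorem 3.3.** *Let a row circular matrix $A$ be listed in runs, with the demand $d$ constant on each run. It is PSPACE-hard to decide whether some integral $x\ge0$ satisfies $Ax\ge d$ and $x_1+\dots+x_n\le n$. This remains true if each unmarked node is the tail of at most two rows and the head of at most two rows.*

**Proof.** A bounded one-counter automaton has finitely many locations and a counter in $\{0,\dots,B\}$. A transition leads from one location to another and adds a constant to the counter. It is available on an interval of counter values. With numbers in binary, it is PSPACE-complete to decide whether a target configuration can be reached from the initial one [7]. By inserting locations, we may assume that at most two transitions enter, and at most two leave, each location.

Number the locations from 0. Let the configuration with location $l$ and counter $c$ be node $l(B+1)+c$, and let $n$ be the number of configurations. Introduce the following rows.

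- For each move $p\to q$, a row with tail $p$ and head $q$, whose demand is its number of 1's. Each transition gives one run, with constant demand.
- A row of all 1's, with demand $n$.
- A row with tail the target and head the initial configuration, whose demand exceeds its number of 1's by one.

A solution must have $v=n$. Put $\varphi_j=u_j-j$. The value of a row is then its number of 1's plus $\varphi_q-\varphi_p$. So the constraints say that $\varphi$ does not decrease along any move, and is smaller at the target than at the initial configuration. This is impossible if the target can be reached.

If the target cannot be reached, let $\chi$ be the indicator of the reachable configurations, with $\chi_n=\chi_0$. Then $x_j=1+\chi_j-\chi_{j-1}$ is a nonnegative solution. Since PSPACE is closed under complement, the theorem follows. ∎

## 4. Applications

In this section, *solved* has the meaning of Theorem 2.7: we compute the optimal cost and any requested component of one optimal schedule.

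### A. The $(k,m)$-Cyclic Staffing Problem

**Corollary 4.1.** *Let $0<k<m$, and let the costs and demands be nonnegative integral step functions with at most $r$ steps. Then the $(k,m)$-cyclic staffing problem can be solved in time polynomial in $r$, $\log m$, and the number of digits of the data.*

*The same holds if the demands are not rigid, and shortage and surplus are charged linearly or quadratically, at rates that are also nonnegative integral step functions with at most $r$ steps.*

**Proof.** By Proposition 3.1, only a bound $V$ is needed. We argue as in [3]. Take an optimal schedule with the fewest workers. Each worker works some period in which the staff is at most the demand, since otherwise that worker could be removed. So we may take $V=\max(1,\sum_td_t)$. ∎

When $V$ is given, any convex penalties are allowed, provided they change at no more than $r$ periods. These include the negatives of concave rewards, such as those used in [13].

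### B. Staffing in Continuous Time

Suppose that at most $V$ workers may start at arbitrary real times on a circle, and that each works one shift of a common length, shorter than the circle. The circle is divided into $r$ arcs. The two lengths and the endpoints of the arcs are rational.

The cost of a start is a constant integer on each arc. At an endpoint it is the smaller of the two adjacent values. On each arc, a penalty accrues at a rate that is an integer-valued convex function of the staff present.

**Corollary 4.2.** *This problem has an optimal solution, and can be solved exactly in time polynomial in $r$ and the number of digits of the data.*

**Proof.** Multiply all times, and the objective, by a common denominator of the given times. The circle then has an integral length $m$ with polynomially many digits, the shift has integral length $k$, and the arcs have integral endpoints. Restricting starts to integers gives a program covered by Proposition 3.1. We show that the restriction loses nothing.

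Given any schedule and $\tau\in(0,1)$, move each starting time $s$ to $\lfloor s+\tau\rfloor$. No starting cost increases. For an integer $t$,

$$s<t-\tau\le s+k\quad\Longleftrightarrow\quad\lfloor s+\tau\rfloor<t\le\lfloor s+\tau\rfloor+k.$$

So the new staff in period $t$ equals the old staff at the instant $t-\tau$. The average of the new penalty over $\tau$ is therefore the old penalty. For some $\tau$, the new schedule costs no more than the old. ∎

### C. Acyclic Schedules and Varying Shift Lengths

The acyclic problem with one shift length uses the shifts $(j-1,\ j-1+k]$ for $j=1,\dots,m-k+1$. These are properly compatible, so Proposition 3.1 applies when the data are step functions and $V$ is given. The network of [17] for this problem has a node for every period.

Proposition 3.1 also allows the shift length to be a step function of the starting time, as when night shifts are shorter. Where the length drops, enough starting times must be excluded to keep the family properly compatible. An hourly wage that is a step function of time may be included as a linear term in the penalties.

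Two extensions are not covered. Upper bounds on all the $x_j$ add rows that make the program branched, and demands that rise linearly within a run invalidate the sorting argument of Lemma 2.1. We do not know the complexity of either extension for a single shift length.
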